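# Learning the Topology of Arbitrary Nonnegative Diffusion Networks From Partial Observations With Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work studies graph learning under partial observability. Signals follow a stationary first-order vector autoregression with independent inputs and a nonnegative combination matrix whose row sums are at most $\rho<1$. Only $S$ nodes are probed. The goal is to recover the directed edges among them, assumed to have weights at least $\varepsilon$, with error probability $\delta$. We place no restriction on the topology, the probed subset, or the number of latent nodes. When the inputs share a known finite-variance law, up to unknown scale factors in $[1,\kappa]$, we prove that a sample size independent of the network suffices for every $\varepsilon$ if and only if that law is not Gaussian. For sub-Gaussian inputs with unknown node-dependent laws, quantitatively non-Gaussian at the probed nodes, we give an explicit estimator whose sample complexity is polynomial in $1/\varepsilon$. Finally, suppose that the common law is sub-Gaussian and non-Gaussian, has a Gaussian component, and has a moment generating function with simple zeros. Then, for small $\varepsilon$ and $\delta$, the minimax sample complexity is of order $\varepsilon^{-2m}\log(S/\delta)$, where $m=1+\sum_{d\ge1}\lfloor\kappa\rho^d\rfloor$.

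**Index Terms—** Graph learning, partial observability, directed graphs, non-Gaussian inputs, minimax sample complexity.

## I. INTRODUCTION

Signals exchanged over a network carry information about its topology, but in a large network most nodes cannot be probed. Two probed nodes may then appear to interact only because a latent node influences both. Graph learning under partial observability asks when true edges can be told apart from these effects, and how many samples this takes. A survey is given in [2].

One line of research assumes a random topology. Consistent learning was proved for Erdős–Rényi graphs in [3], [4]. Cirillo, Matta, and Sayed [1] treated preferential attachment graphs with a Laplacian combination matrix. They showed that, for Gaussian inputs, a regularized Granger estimator succeeds on $N$ nodes with slightly more than $N\log N$ samples. Directed graphs are examined there by simulation. Other graph models, other combination matrices, and probed subsets chosen by an adversary who sees the data are left open.

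Other works restrict the system in different ways. The results in [5], [6] need structural conditions on the latent part. Chen, Wang, and Shen [7] recover the probed weights from a difference of two lagged covariances, for symmetric matrices and equal input variances. Closest to our work, Geiger *et al.* [8] prove identifiability for directed networks with non-Gaussian inputs. They allow signed weights, but require rank conditions and no more latent nodes than probed ones, and they give no sample complexity. In static linear non-Gaussian models, latent variables generally leave finitely many candidates for an effect [10], [11]. The candidates can be computed from cumulants whose order grows with the number of latent variables [12].

We ask whether the assumptions on the topology can be dropped altogether. We keep the nonnegative weights of [1] and make the following contributions.

First, the weight of an edge is identifiable from the signals at its two endpoints whenever the input of the sending node is not Gaussian (Theorem 1). Second, for row sums at most $\rho<1$ and a known input law with bounded scale factors, all networks can be learned from a number of samples independent of $N$ exactly when the law is not Gaussian (Theorem 2). Third, for sub-Gaussian inputs with unknown laws, quantitatively non-Gaussian at the probed nodes, an explicit estimator has polynomial sample complexity (Theorem 3). Fourth, under regularity conditions on a common input law, we determine the minimax sample complexity up to constants (Theorem 4). Its exponent is a staircase function of the stability parameter and of the spread of the input scales.

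Several ingredients come from earlier work. Theorem 1 follows [8] in reducing the process to a finite mixture, to which a classical uniqueness argument applies [9, Th. 10.3.1]. Theorem 2 uses the comparison of power sums due to Marcinkiewicz [13], and the principle that heavy tails expose individual sources, used for causal discovery in [14]. It is classical that a complex zero of a moment generating function yields a function whose mean vanishes under every shift [15]; related moment conditions for non-Gaussian noise appear in [16]. We also use moment matching [17] and the median of block estimates [18]. The step that gives polynomial rates for any number of latent nodes is Lemma 1, which combines nonnegativity of the weights with subharmonicity.

*Notation.* The $(k,\ell)$-entry of $A$ is $a_{k\ell}$, and that of $A^d$ is $[A^d]_{k\ell}$. Constant random variables count as Gaussian. A variable $x$ is $\sigma$-sub-Gaussian if $\mathbb E e^{zx}\le e^{\sigma^2z^2/2}$ for all real $z$. We write MGF for moment generating function and count zeros with multiplicity. The positive constants $c,C$ may change between occurrences. They never depend on $N$.

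## II. GRAPH LEARNING OVER ARBITRARY NETWORKS

We consider the stationary solution of

$$y_t=Ay_{t-1}+x_t,\qquad\text{that is,}\qquad y_t=\sum_{d\ge0}A^dx_{t-d}.\tag{1}$$

The $N\times N$ matrix $A$ is nonnegative, with spectral radius less than one. For $k\ne\ell$, there is an edge from $\ell$ to $k$ if $a_{k\ell}>0$. The inputs $x_{j,t}$ are independent across nodes and times, with zero mean and finite variance. Their law may depend on $j$ but not on $t$. Except in Theorem 1, we assume

$$\sum_{j=1}^N a_{kj}\le\rho\quad\text{for all }k,\qquad 0<\rho<1.\tag{2}$$

The rows of $A^d$ then sum to at most $\rho^d$.

### A. Partial Observability and Sample Complexity

We observe $y_{k,t}$ for $1\le t\le T$ and $k$ in a subset $\mathcal P$ of $S\ge2$ nodes. The goal is to recover the directed subgraph $\mathcal G_{\mathcal P}$ on these nodes.

**Definition 1 (Network Class):** Let $\pi$ be a law with zero mean and unit variance, and let $\kappa\ge1$. The class $\mathcal N(\pi,\rho,\kappa)$ consists of all systems (1)–(2), of any size, with inputs $x_{j,t}=\sigma_j\xi_{j,t}$, where the $\xi_{j,t}$ are i.i.d. with law $\pi$ and $1\le\sigma_j\le\kappa$.

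The input model of [1] is the case $\kappa=1$.

**Definition 2 (Minimax Sample Complexity):** $T^\star(\varepsilon,\delta,S)$ is the least $T$ for which a single estimator returns $\mathcal G_{\mathcal P}$ with probability at least $1-\delta$, for every system in $\mathcal N(\pi,\rho,\kappa)$ and every subset of size $S$ whose internal edges have weights at least $\varepsilon$. The estimator may use $\pi,\rho,\kappa,\varepsilon,\delta$. If no such $T$ exists, $T^\star=\infty$.

### B. The Smallest Slope

Fix $k,\ell\in\mathcal P$ and put $w_t=(y_{\ell,t},y_{k,t+1})$. A *source* is a pair $s=(j,d)$ with $d\ge-1$. Define

$$x_s=x_{j,-d},\qquad h_s=[A^d]_{\ell j},\qquad g_s=[A^{d+1}]_{kj},$$

with $h_s=0$ when $d=-1$. Then

$$w_0=\sum_s(h_s,g_s)\,x_s.\tag{3}$$

Since $A^{d+1}=A\,A^d$ and all entries are nonnegative,

$$g_s\ge a_{k\ell}h_s\ge0\ \text{ for all }s,\qquad (h_o,g_o)=(1,a_{k\ell})\ \text{ for }o=(\ell,0).\tag{4}$$

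Thus $a_{k\ell}$ is the smallest of the slopes $g_s/h_s$. Linear regression of $y_{k,t+1}$ on $y_{\ell,t}$ returns a weighted average of these slopes, which explains its bias. Our task is to find the smallest slope without resolving the individual sources, whose number is unbounded.

## III. ZERO-LINE ESTIMATOR

**Assumption 1 (Sub-Gaussian Inputs):** All inputs are $\sigma$-sub-Gaussian. The MGF of each probed input has a complex zero of modulus at most $r$.

The MGF of a sub-Gaussian law is entire of order at most two. By Hadamard's factorization theorem [19], it is zero-free only if it is the exponential of a quadratic, that is, only if the law is Gaussian. Hence $r$ quantifies non-Gaussianity. Latent inputs may be Gaussian.

### A. Limiting Estimator

Let $M_s$ be the MGF of $x_s$. For complex $u,v$,

$$M(u,v)\triangleq\mathbb E\,e^{uy_{\ell,0}+vy_{k,1}}=\prod_sM_s(h_su+g_sv).\tag{5}$$

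Each zero of a factor makes $M$ vanish on a whole complex line. To search for such lines, define

$$Q_M(\alpha)=\min_{|z|\le r}\ \max_{|v|=1}\,|M(z-\alpha v,v)|,\qquad 0\le\alpha\le1.\tag{6}$$

**Lemma 1 (Separation Below the True Weight):** Assume (2) and Assumption 1. Let $0<\eta\le1$. Suppose that every open disc of radius $\eta$ centered in $\{|z|\le r\}$ contains at most $m$ zeros of $M(\cdot,0)$. Then

$$Q_M(a_{k\ell})=0,\qquad Q_M(\alpha)\ge c\,(a_{k\ell}-\alpha)^m\quad\text{for }0\le\alpha<a_{k\ell},\tag{7}$$

where $c$ depends only on $\sigma,\rho,r,\eta$. The condition on the zeros always holds with $\eta=1$ and an integer $m=\bar m$ depending only on $\sigma,\rho,r$.

*Proof:* See Appendix A. ∎

### B. Sample Estimator

Given a number of blocks $B$, let $n=\lfloor T/(2B)\rfloor$ and

$$\widehat M_b(u,v)=\frac1n\sum_{t=(2b-1)n}^{2bn-1}e^{uy_{\ell,t}+vy_{k,t+1}},\qquad b=1,\dots,B.\tag{8}$$

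**Lemma 2 (Accuracy of Most Blocks):** Assume (2), and consider either of the following cases:

- (a) the inputs have standard deviations at most $\sigma$, and $\Omega$ is a finite subset of $(i\mathbb R)^2$;
- (b) the inputs are $\sigma$-sub-Gaussian, and $\Omega=\{(u,v)\in\mathbb C^2:|u|,|v|\le R\}$.

There are constants $n_0,c_1,C_1$, depending only on $\sigma,\rho,\Omega$, with the following property. If $n\ge n_0$, then with probability at least $1-2e^{-c_1B}$ more than half of the blocks satisfy

$$\sup_\Omega|\widehat M_b-M|\le C_1/\sqrt n.\tag{9}$$

*Proof:* See Appendix B. ∎

Take case (b) with $R=r+1$, and set

$$B=\lceil c_1^{-1}\log(2S^2/\delta)\rceil.\tag{10}$$

The *zero-line estimator* is

$$\widehat a_{k\ell}=\operatorname*{median}_{1\le b\le B}\ \min\Big\{\alpha\in[0,1]:Q_{\widehat M_b}(\alpha)\le C_1/\sqrt n\Big\},\tag{11}$$

where the minimum of the empty set is taken to be $1$. It uses only the signals of $k$ and $\ell$. An edge is declared when $\widehat a_{k\ell}>0$, so no clustering step is needed.

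## IV. IDENTIFIABILITY AND SAMPLE COMPLEXITY

We begin with the case where the law of the observations is known exactly.

**Theorem 1 (Identifiability From Two Nodes):** Consider two systems (1) with nonnegative stable matrices $A,A'$, possibly of different sizes and with different input laws. Suppose that the input of node $\ell$ is non-Gaussian in both. If the process $(y_{\ell,t},y_{k,t})_{t\in\mathbb Z}$ has the same law in both systems, then $a_{k\ell}=a'_{k\ell}$.

*Proof:* See Appendix C. ∎

Identifiability alone would allow the required sample size to grow without bound as latent nodes are added. The next theorem rules this out for the class in Definition 1.

**Theorem 2 (The Gaussian Law Is the Only Exception):** Let $\pi$ have zero mean and unit variance. Let $0<\rho<1$, $\kappa\ge1$, and $0<\delta<1/2$.

- (i) If $\pi$ is not Gaussian, then for every $\varepsilon>0$ there is $C=C(\pi,\rho,\kappa,\varepsilon)$ such that $T^\star(\varepsilon,\delta,S)\le C\log(S/\delta)$.
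- (ii) If $\pi$ is Gaussian, then $T^\star(\varepsilon,\delta,S)=\infty$ for every $\varepsilon\le\rho^3/10$.

*Proof:* See Appendix D. ∎

Part (i) is proved by compactness and gives no rate in $\varepsilon$. For light tails the rate is polynomial, even when the input laws are unknown and all different.

**Theorem 3 (Sample Complexity of the Zero-Line Estimator):** Assume (2) and Assumption 1. There are $\bar m$ and $C$, depending only on $\sigma,\rho,r$, such that the following holds for $0<\varepsilon,\delta<1$. If $T\ge C\varepsilon^{-2\bar m}\log(S/\delta)$, then with probability at least $1-\delta$,

$$a_{k\ell}-\varepsilon<\widehat a_{k\ell}\le a_{k\ell}\qquad\text{for all }k,\ell\in\mathcal P.\tag{12}$$

On this event no false edge is declared, and every edge of weight at least $\varepsilon$ is found.

*Proof:* See Appendix E. ∎

Our main result identifies the best possible exponent. We say that $\pi$ has a *Gaussian component* if it is the convolution of some law with a Gaussian law of positive variance.

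**Theorem 4 (Minimax Sample Complexity):** Let $\pi$ be sub-Gaussian and non-Gaussian, with zero mean and unit variance, and put

$$m=1+\sum_{d=1}^\infty\lfloor\kappa\rho^d\rfloor.\tag{13}$$

There are positive constants $c,C,\varepsilon_0$, depending only on $\pi,\rho,\kappa$, such that the following holds for $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/20$, and $S\ge2$.

- (i) If the zeros of the MGF of $\pi$ are simple, the zero-line estimator gives
$$T^\star(\varepsilon,\delta,S)\le C\,\varepsilon^{-2m}\log(S/\delta).$$
- (ii) If $\pi$ has a Gaussian component, then
$$T^\star(\varepsilon,\delta,S)\ge c\,\varepsilon^{-2m}\log(S/\delta).$$
For $m=1$, this bound already holds for networks with no latent nodes.

*Proof:* See Appendices E and F. ∎

The symmetric binary and uniform laws satisfy the condition in (i), since their MGFs are rescalings of $\cosh z$ and $\sinh(z)/z$. Adding independent Gaussian noise of any positive variance, and normalizing, gives laws that satisfy both conditions.

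The exponent has a direct interpretation. A latent source is hard to separate from the input of node $\ell$ when both reach $\ell$ with the same amplitude, because the corresponding zeros of $M(\cdot,0)$ then coincide. The sources at lag $d$ share a total amplitude of at most $\kappa\rho^d$, so at most $\lfloor\kappa\rho^d\rfloor$ of them can imitate an input of unit scale. Weaker sources, however numerous, affect only the constant.

For laws satisfying both conditions, there is therefore a transition at $\kappa\rho=1$. Below it, arbitrarily many latent nodes cost at most a constant factor relative to full observability. At $\kappa\rho=1$, the dependence on the edge weight jumps from $\varepsilon^{-2}$ to $\varepsilon^{-4}$.

## V. ILLUSTRATIVE EXAMPLES

### A. Two Networks With the Same Covariances

Take four nodes with unit-variance inputs and $\mathcal P=\{1,2\}$. Let $\beta=\rho/2$. The nonzero weights of two networks are

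$$a_{14}=\beta,\qquad a_{21}=\frac{\beta^3}{1+\beta^2},\qquad a_{23}=\Big(\beta^2+\frac{\beta^4}{1+\beta^2}\Big)^{1/2},$$

$$a'_{14}=a'_{34}=a'_{23}=\beta.$$

Both satisfy (2), since $a_{21}+a_{23}\le\beta^3+\beta\sqrt{1+\beta^2}<2\beta$. In both, the pairs $(y_{1,t},y_{2,t+1})$ are i.i.d. over time, with covariance matrix

$$\begin{pmatrix}1+\beta^2&\beta^3\\ \beta^3&1+\beta^2+\beta^4\end{pmatrix}.$$

Yet $a_{21}\ge\rho^3/10$ and $a'_{21}=0$. No function of the probed covariances, including the limiting Granger estimator, distinguishes these networks. For Gaussian inputs, the observations have the same law.

### B. A Latent Node That Imitates a Probed Node

Suppose $\kappa\rho\ge1$. With the same four nodes, let $\sigma_4=1/\rho$, let the other scales equal one, and set

$$a_{14}=\rho,\quad a_{23}=\rho/2,\quad a_{21}=\varepsilon\theta_1,\quad a_{34}=2\varepsilon(\theta_2-\theta_1).$$

Omitting time indices on the inputs,

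$$y_{1,t}=\xi_1+\xi_4,\qquad y_{2,t+1}=\varepsilon(\theta_1\xi_1+\theta_2\xi_4)+\xi_2+\tfrac\rho2\xi_3.$$

The choice $\theta=(0,2)$ has no probed edge, while $\theta=(1,1)$ has one. They give the same conditional mean of $y_{2,t+1}$ given $y_{1,t}$. This first-order cancellation is the origin of the $\varepsilon^{-4}$ law.

The choice $\theta=(2,0)$ gives exactly the same observed law as $(0,2)$, but needs $a_{34}<0$. Hence nonnegativity cannot be removed from Theorem 1, or from Theorem 2 when $\kappa\rho\ge1$.

For $\rho=1/2$, the value used in the experiments of [1], formula (13) gives the following orders.

| Range of $\kappa$ | $m$ | $T^\star/\log(S/\delta)$ |
|---|---|---|
| $[1,2)$ | 1 | $\varepsilon^{-2}$ |
| $[2,4)$ | 2 | $\varepsilon^{-4}$ |
| $[4,6)$ | 4 | $\varepsilon^{-8}$ |
| $[6,8)$ | 5 | $\varepsilon^{-10}$ |

### C. Directed Laplacian Networks and Adversarial Probing

Consider any directed graph with maximal in-degree $\Delta$. The Laplacian rule gives each edge the weight $\rho\lambda/(1+\Delta)$, with $0<\lambda\le1$, and chooses the self-weights so that each row sums to $\rho$. Let the inputs be i.i.d. with a law as in Theorem 4(i), so that $m=1$.

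Use (10) with $N$ in place of $S$. With

$$T\ge C\lambda^{-2}(1+\Delta)^2\log(N/\delta)$$

samples, all ordered pairs are classified correctly with probability at least $1-\delta$. Each decision uses only the two signals concerned. Therefore every probed subgraph is recovered on this event, even if $\mathcal P$ is chosen after inspecting the graph and the signals.

For Bollobás–Riordan graphs, $\Delta/\sqrt N$ is bounded in probability [1, Lemma 2]. Thus $T=\omega_NN\log N$ suffices for any $\omega_N\to\infty$. For these non-Gaussian inputs, the sample law of [1] holds for every orientation of the edges and under adversarial probing.

## VI. CONCLUSION

For nonnegative diffusions with independent inputs, non-Gaussianity can replace all assumptions on the topology in learning the probed subgraph. Within the class of Definition 1, it is also necessary. Under the conditions of Theorem 4, the sample complexity is governed by the number of sources strong enough to imitate a probed input, and not by the number of latent nodes.

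These results complement the Gaussian guarantees of [1], [7], which exploit symmetry. Our constants are not optimized and cannot remain bounded as the input law approaches a Gaussian. The optimal dependence on $\varepsilon$ remains open for laws outside Theorem 4, such as the Laplace law. Nonlinear dynamics and dependent inputs are not covered.

## APPENDICES

Appendices A and B prove the two lemmas. Appendices C and D prove Theorems 1 and 2. Appendix E contains the upper bounds in Theorems 3 and 4, and Appendix F contains the lower bound.

We use two classical facts [9], [13]. *Cramér's theorem* states that if a sum of two independent variables is Gaussian, both are Gaussian. *Marcinkiewicz's theorem* states that if a characteristic function is the exponential of a polynomial near the origin, the law is Gaussian. In particular, a non-Gaussian law with all moments finite has infinitely many nonzero cumulants.

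## APPENDIX A: PROOF OF LEMMA 1

Write $a=a_{k\ell}$. By (4), the factor of source $o$ in $M(z-av,v)$ equals $M_o(z)$. Choosing $z$ to be a zero of $M_o$ with $|z|\le r$ gives $Q_M(a)=0$.

For an entire function $f\not\equiv0$, let

$$J(f;z,R)=\frac1{2\pi}\int_0^{2\pi}\log|f(z+Re^{i\phi})|\,d\phi.$$

Since $\log|f|$ is subharmonic, $J$ is nondecreasing in $R\ge0$.

*Step 1: Reduction to one variable.* Fix $|z|\le r$ and $0\le\alpha<a$. Put $\epsilon=a-\alpha\in(0,1)$ and $f=M(\cdot,0)$.

We have $|M_s(u)-1|\le C|u|^2$ for $|u|\le1$, and $\sum_s(h_s^2+g_s^2)<\infty$. On any compact set, the logarithms of all but finitely many factors in (5) therefore form a uniformly convergent series, and we may integrate term by term. By (4), $g_s-\alpha h_s\ge\epsilon h_s\ge0$. Hence

$$
\begin{aligned}
\log\max_{|v|=1}|M(z-\alpha v,v)|
&\ge\sum_sJ(M_s;h_sz,\,g_s-\alpha h_s)\\
&\ge\sum_sJ(M_s;h_sz,\,\epsilon h_s)=J(f;z,\epsilon).
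\end{aligned}\tag{14}
$$

*Step 2: Lower bound on the circle mean.* By (2), $\sum_sh_s^2\le(1-\rho^2)^{-1}$. Set

$$R=2r+2,\qquad L=\frac{\sigma^2(r+eR)^2}{2(1-\rho^2)}.$$

Sub-Gaussianity gives $\log|f|\le L$ on the disc of radius $eR$ about $z$.

The origin is within distance $R/2$ of $z$. The Poisson kernel of the disc of radius $R$ about $z$, evaluated at the origin, is therefore at least $1/3$. The function $\log|f|-L$ is subharmonic and nonpositive on this disc, and $f(0)=1$. It follows that $-L\le\frac13(J(f;z,R)-L)$, that is, $J(f;z,R)\ge-2L$.

Let $\nu(t)$ count the zeros of $f$ at distance less than $t$ from $z$. Jensen's formula states that

$$J(f;z,R_2)-J(f;z,R_1)=\int_{R_1}^{R_2}\frac{\nu(t)}t\,dt.$$

Taking $(R_1,R_2)=(R,eR)$ gives $\nu(R)\le3L$. This proves the last assertion of the lemma, with $\bar m=\lceil3L\rceil$. Taking $(R_1,R_2)=(\epsilon,R)$, and using $\nu(t)\le m$ for $t\le\eta$, gives

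$$J(f;z,\epsilon)\ge-2L-3L\log(R/\eta)-m\log(1/\epsilon).$$

Together with (14), this proves (7). ∎

## APPENDIX B: PROOF OF LEMMA 2

*Step 1: One block.* Let $w_t^{(d)}$ be obtained from $w_t$ by keeping only the first $d$ terms of the series (1) in each coordinate. It depends only on inputs at times $t-d+1,\dots,t+1$. By (2) and Minkowski's inequality, $w_t-w_t^{(d)}$ has norm at most $C\rho^d$ in $L^2$, and in case (b) also in $L^4$.

Let $F(p,q)=e^{up+vq}$. In case (a), $F$ is bounded and Lipschitz. In case (b), for $|u|,|v|\le2R$,

$$|F(w)-F(w')|\le C|w-w'|\,e^{C(|w|+|w'|)},$$

and $w_t,w_t^{(d)}$ have uniformly bounded exponential moments of each fixed order. In both cases, using Hölder's inequality in (b),

$$\|F(w_t)\|_{L^2}\le C,\qquad\|F(w_t)-F(w_t^{(d)})\|_{L^2}\le C\rho^d.$$

For $t\ge1$, the vector $w_t^{(t-1)}$ is independent of $w_0$. Thus $|\operatorname{Cov}(F(w_0),F(w_t))|\le C\rho^t$, and $\mathbb E|\widehat M_b-M|^2\le C/n$ at each point $(u,v)$ under consideration.

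In case (a) we sum over $\Omega$. In case (b), Cauchy's formula bounds the supremum over $\Omega$ by four times the mean over the torus $|u|=|v|=2R$. In either case,

$$\mathbb E\sup_\Omega|\widehat M_b-M|\le C_2/\sqrt n.$$

Let $Y_b\in\mathbb R^{2n}$ collect the data of block $b$. Let $\mathcal E\subset\mathbb R^{2n}$ be the set of data for which the supremum is at most $16C_2/\sqrt n$. Markov's inequality gives $\mathbb P[Y_b\in\mathcal E]\ge15/16$.

*Step 2: Small perturbations.* Put $\gamma=\rho^{1/4}$ and $\beta_n=\gamma^n/(1-\gamma)$. Distances between data vectors are measured in the maximum norm. Moving the data by at most $2\beta_n$ multiplies each summand of (8) by $1+O(\beta_n)$.

The mean modulus of the summands equals one in case (a). In case (b) it equals $\widehat M_b(\operatorname{Re}u,\operatorname{Re}v)$, which is bounded on $\mathcal E$. Hence (9) holds, for a suitable $C_1$, whenever $Y_b$ is within $2\beta_n$ of $\mathcal E$.

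*Step 3: Influence of the remote past.* The variables

$$W_\tau=\sum_{d\ge0}\gamma^{-2d}\big(|[A^dx_\tau]_\ell|+|[A^dx_\tau]_k|\big),\qquad\tau\in\mathbb Z,$$

are i.i.d., and $\mathbb EW_\tau\le C$. Call $(\tau,t)$ a *bad pair* if

$$1\le t\le2Bn,\qquad t-\tau\ge n,\qquad W_\tau>\gamma^{-(t-\tau)}.$$

Call block $b$ *clean* if no bad pair has $(2b-1)n\le t\le2bn$. Let $\widetilde Y_b$ be the block with each $w_t$ replaced by $w_t^{(n)}$. On a clean block, $Y_b$ and $\widetilde Y_b$ differ by at most $\sum_{d\ge n}\gamma^{2d}\gamma^{-d}=\beta_n$.

Let $D_\tau$ count the bad pairs with first coordinate $\tau$, and put $d_\tau=\max(n,1-\tau)$. The $D_\tau$ are independent. Markov's inequality gives $\mathbb P[D_\tau\ge j]\le C\gamma^{d_\tau+j}$ for $j\ge1$, so

$$\mathbb E\gamma^{-D_\tau/2}\le1+C\gamma^{d_\tau}.$$

Since $\sum_{\tau\le2Bn}\gamma^{d_\tau}\le CBn\gamma^n$, for $n\ge n_0$ we obtain

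$$\mathbb P\Big[\sum_\tau D_\tau\ge B/4\Big]\le\gamma^{B/8}e^{CBn\gamma^n}\le\gamma^{B/16}.$$

Each bad pair affects at most one block. Outside this event, fewer than $B/4$ blocks fail to be clean.

*Step 4: Majority.* The $\widetilde Y_b$ depend on disjoint sets of inputs and are therefore independent. A given block fails to be clean with probability at most $Cn\gamma^n$, which is at most $1/16$ for $n\ge n_0$. Hence $\widetilde Y_b$ is within $\beta_n$ of $\mathcal E$ with probability at least $7/8$.

By Hoeffding's inequality, this fails for fewer than $B/4$ blocks, except with probability $e^{-B/32}$. Combining with Step 3, more than half of the $Y_b$ are within $2\beta_n$ of $\mathcal E$, except with probability $2e^{-c_1B}$. Step 2 concludes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 1

For each node $j$, define the vector series

$$H_j(z)=\sum_{d\ge-1}(h_{(j,d)},g_{(j,d)})z^d=\Big([(I-zA)^{-1}]_{\ell j},\ z^{-1}[(I-zA)^{-1}]_{kj}\Big).$$

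Define $H'_j$ likewise for the second system. Let $q(z)=\det(I-zA)\det(I-zA')$ and $D=N+N'$. All $qH_j$ and $qH'_j$ are Laurent polynomials with exponents in $[-1,D]$.

Apply the filter $q$ to $w_t$, with $z$ acting as the unit delay, and stack the outputs for $|t|\le2D+2$. The resulting vector has the same law in both systems. In the first it is a finite sum $\sum b_{j,\tau}x_{j,\tau}$, where $b_{j,\tau}$ lists the coefficients of $z^\tau qH_j$ inside the window. In the second it is $\sum b'_{j,\tau}x'_{j,\tau}$.

We claim that the nonzero vector $b=b_{\ell,0}$ is proportional to some nonzero $b'_{j,\tau}$. Suppose not. Collect the terms of the first sum that are parallel to $b$ into a single term $b\zeta$. Equality of the logarithms of the characteristic functions near the origin gives

$$\psi_\zeta(\langle b,\omega\rangle)=\sum_{p=1}^{P}\pm\psi_p(\langle b_p,\omega\rangle),$$

where all functions are continuous and no $b_p$ is parallel to $b$.

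Choose $e_p$ with $\langle b_p,e_p\rangle=0$ and $\langle b,e_p\rangle=1$. Taking one finite difference along each $e_p$ annihilates the right-hand side. All small differences of order $P$ of $\psi_\zeta$ therefore vanish near zero, so $\psi_\zeta$ is a polynomial there. By Marcinkiewicz's theorem, $\zeta$ is Gaussian. By Cramér's theorem, so is its summand $x_{\ell,0}$. This contradiction proves the claim.

The matching vector $b'_{j,\tau}$ has a nonzero coefficient at a time in $[-1,D]$. All exponents of $z^\tau qH'_j$ thus lie in $[-D-2,2D+1]$, so the window truncates neither vector. Consequently $H_\ell=\mu z^\tau H'_j$ for some $\mu\ne0$.

Comparing constant coefficients gives $(1,a_{k\ell})=\mu(h'_s,g'_s)$ for a source $s$ of the second system. By (4), $a_{k\ell}=g'_s/h'_s\ge a'_{k\ell}$. Exchanging the two systems gives equality. ∎

## APPENDIX D: PROOF OF THEOREM 2

Part (ii) follows from Section V-A, after adding $S-2$ isolated probed nodes. We prove part (i).

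*Step 1: A compact parameter set.* In this appendix, absorb the scales $\sigma_j$ into the coefficients of (3). Let $K=2\kappa/(1-\rho)$. Let $\mathcal K$ be the set of sequences $p=(p_s)_{s\ge0}$, with $p_s=(h_s,g_s)\in[0,\infty)^2$, such that

$$h_0\ge1,\qquad g_sh_0\ge g_0h_s,\qquad\sum_s\|p_s\|_1\le K,\qquad\|p_s\|_1\le K/s\ \ (s\ge1).$$

Every pair $(k,\ell)$ in every system of the class gives an element of $\mathcal K$. To obtain it, put source $o$ first, order the other nonzero terms by decreasing norm, and pad with zeros if necessary.

The set $\mathcal K$ is closed and bounded in $\ell^2$ and has uniformly small tails, so it is compact. Let $Z_p=\sum_sp_s\xi_s$, with the $\xi_s$ i.i.d. of law $\pi$, and let $\varphi_p$ be its characteristic function. The maps $p\mapsto a(p)=g_0/h_0$ and $p\mapsto\varphi_p(\omega)$ are continuous. We claim that

$$\varphi_p=\varphi_{p'}\quad\Longrightarrow\quad a(p)=a(p').\tag{15}$$

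*Step 2: Proof of (15) when all moments are finite.* The series $Z_p$ converges in every $L^q$. For $v>0$, the $q$th cumulant of $\langle(1,v),Z_p\rangle$ is the $q$th cumulant of $\pi$ times $\sum_s(h_s+vg_s)^q$. Since $\pi$ has infinitely many nonzero cumulants,

$$\sum_s(h_s+vg_s)^q=\sum_s(h'_s+vg'_s)^q\quad\text{for infinitely many }q.$$

Both sequences are nonnegative and summable. Taking $q$th roots shows that their largest terms agree. Removing these terms and repeating shows that all their positive terms agree.

Thus, for each $v>0$, some $s$ satisfies $h_0+vg_0=h'_s+vg'_s$. There are only countably many $s$, so one of them serves two values of $v$. Then $p_0=p'_s$, and so $a(p)\ge a(p')$. Symmetry gives (15).

*Step 3: Proof of (15) when some moment is infinite.* Let $q\ge3$ be the least integer with $\mathbb E|\xi_0|^q=\infty$. Suppose that $a(p)<a(p')$, and define

$$\mathcal C=\pm\{(h,g):h\ge0,\ g\ge a(p')h\},\qquad G(x)=\operatorname{dist}(x,\mathcal C)^q.$$

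For $y\in\mathcal C$ and any $x\in\mathbb R^2$,

$$G(x+y)\le G(x)+q2^{q-1}|x|^{q-1}|y|.\tag{16}$$

If $|y|\le|x|$, this follows from the mean value theorem, because the distance to $\mathcal C$ is 1-Lipschitz and vanishes at the origin. If $|y|>|x|$, it follows from $G(x+y)\le|x|^q$.

Every term $p'_s\xi_s$ lies in $\mathcal C$. By Minkowski's inequality, the partial sums of $Z_{p'}$ are bounded in $L^{q-1}$. Adding the terms one at a time, and using (16), independence, and Fatou's lemma, we get

$$\mathbb EG(Z_{p'})\le C\sum_s|p'_s|<\infty.$$

On the other hand, $p_0$ lies outside the closed set $\mathcal C$, and

$$\operatorname{dist}(Z_p,\mathcal C)\ge|\xi_0|\operatorname{dist}(p_0,\mathcal C)-|Z_p-p_0\xi_0|.$$

The last term is finite and independent of $\xi_0$, so $\mathbb EG(Z_p)=\infty$. The two laws differ, which proves (15).

*Step 4: Estimation.* The set of pairs $(p,p')$ with $|a(p)-a(p')|\ge\varepsilon/2$ is compact. By (15), it is covered by the open sets $\{\varphi_p(\omega)\ne\varphi_{p'}(\omega)\}$, for $\omega\in\mathbb R^2$. Hence there are a finite set $\Omega_0$ and $\tau>0$ such that all these pairs satisfy

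$$\max_{\omega\in\Omega_0}|\varphi_p(\omega)-\varphi_{p'}(\omega)|>5\tau.$$

Fix a finite $\tau$-net of $\mathcal K$ for the pseudometric on the left. In each block, select the net point $\widehat p$ closest to the empirical characteristic function on $\Omega_0$.

Apply Lemma 2(a) with $\Omega=i\Omega_0$, $\sigma=\kappa$, and $n\ge n_0$ so large that $C_1/\sqrt n\le2\tau$. On a block satisfying (9), the selected point is within $3\tau$ of the empirical function and within $5\tau$ of the truth. Therefore $|a(\widehat p)-a_{k\ell}|<\varepsilon/2$.

Take the median of $a(\widehat p)$ over the number of blocks in (10), and declare an edge if it exceeds $\varepsilon/2$. A union bound over the pairs gives error probability at most $\delta$, with $T=2Bn\le C\log(S/\delta)$. ∎

## APPENDIX E: PROOFS OF THEOREM 3 AND THEOREM 4(i)

*Proof of Theorem 3:* Let $m,\eta$ be as in Lemma 1, and put $\tau=C_1/\sqrt n$. On a block satisfying (9), we have $|Q_{\widehat M_b}-Q_M|\le\tau$ on $[0,1]$.

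Since $Q_M(a_{k\ell})=0$, the block estimate $\widehat\alpha$ in (11) is at most $a_{k\ell}$. Also $Q_M(\widehat\alpha)\le2\tau$. By (7),

$$0\le a_{k\ell}-\widehat\alpha\le(2\tau/c)^{1/m}.\tag{17}$$

If $T\ge C\varepsilon^{-2m}\log(S/\delta)$ with $C$ large enough, then $n\ge n_0$ and the right-hand side is less than $\varepsilon$. By Lemma 2 and (10), with probability at least $1-\delta$, bound (17) holds for more than half of the blocks, for all $S^2$ pairs at once. It then holds for the medians. Taking $m=\bar m$ proves the theorem. ∎

*Proof of Theorem 4(i):* Let $M_\pi$ be the MGF of $\pi$, and let $r$ be the smallest modulus of its zeros. Since $1\le\sigma_j\le\kappa$, Assumption 1 holds with this $r$ and with $\sigma$ depending only on $\pi,\kappa$. By the preceding proof, it suffices to verify the condition of Lemma 1 for the $m$ in (13), with $\eta$ depending only on $\pi,\rho,\kappa$.

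We have

$$M(u,0)=\prod_{j,\;d\ge0}M_\pi(\bar h_{j,d}u),\qquad\bar h_{j,d}=\sigma_j[A^d]_{\ell j}\le\kappa.$$

Choose $\chi>1$ such that $\lfloor\chi\kappa\rho^d\rfloor=\lfloor\kappa\rho^d\rfloor$ for all $d\ge1$. This is possible because the floor function is right-continuous and $\rho^d\to0$. Choose $\eta\le\min\{1,(\chi-1)r\}$ so small that distinct zeros of $M_\pi$ in $\{|z|\le\chi\kappa r\}$ are more than $2\kappa\eta$ apart.

A disc of radius $\eta$ centered in $\{|z|\le r\}$ lies in $\{|u|\le\chi r\}$. Since the zeros of $M_\pi$ are simple, each factor has at most one zero in this disc. It has none unless $\bar h_{j,d}\ge1/\chi$.

At lag zero, only $j=\ell$ contributes. At lag $d\ge1$, we have $\sum_j\bar h_{j,d}\le\kappa\rho^d$, so at most $\lfloor\chi\kappa\rho^d\rfloor=\lfloor\kappa\rho^d\rfloor$ factors contribute. The disc therefore contains at most $m$ zeros. ∎

## APPENDIX F: PROOF OF THEOREM 4(ii)

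*Step 1: Two lists of slopes.* Let $q(x)=\prod_{j=0}^{m-1}(x-j)$. For a small fixed $x_0>0$, the polynomial $q(x)-q(x_0)$ has $m$ real roots, the smallest being $x_0$. Divide the roots of both polynomials by $x_0$. This gives increasing lists $\theta,\theta'\in[0,\infty)^m$ with $\theta_1=0$ and $\theta'_1=1$.

The two polynomials differ only in their constant terms. Hence every symmetric polynomial of degree less than $m$ takes the same value at $\theta$ and $\theta'$.

*Step 2: A network with prescribed slopes.* Put $m_0=1$ and $m_d=\lfloor\kappa\rho^d\rfloor$ for $d\ge1$. Let $D$ be the last index with $m_D\ge1$. Form layers $\mathcal L_0=\{\ell\},\mathcal L_1,\dots,\mathcal L_D$ of sizes $m_0,\dots,m_D$. Number their $m$ nodes $1,\dots,m$ in order of layer.

Each node of $\mathcal L_{d-1}$ assigns weight $\rho/m_d$ to each node of $\mathcal L_d$. Nodes of $\mathcal L_d$ have scale $m_d\rho^{-d}$, which lies in $[1,\kappa]$. For $j\in\mathcal L_d$, abbreviate $\xi_j=\xi_{j,t-d}$. Backward induction on $d$ gives

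$$y_{j,t-d}=\rho^{-d}\Big(m_d\,\xi_j+\sum_{d'>d}\ \sum_{j'\in\mathcal L_{d'}}\xi_{j'}\Big).\tag{18}$$

Add a chain of nodes $k=k_0,k_1,\dots,k_D$ with unit scales. For $d<D$, node $k_d$ assigns weight $\rho/2$ to $k_{d+1}$. For $d\le D$, it assigns to each $j\in\mathcal L_d$ the weight

$$a_{k_dj}=\frac{2^d\varepsilon}{m_d}\,(\theta_j-\bar\theta_{d-1}),$$

where $\bar\theta_d$ is the mean of $\theta$ over $\mathcal L_d$ and $\bar\theta_{-1}=0$. All other weights are zero. The weights are nonnegative because $\theta$ is increasing, and (2) holds for $\varepsilon\le\varepsilon_0$.

Unrolling the chain,

$$y_{k,t+1}=\sum_{d=0}^D(\rho/2)^d\Big(\xi_{k_d,t+1-d}+\sum_{j\in\mathcal L_d}a_{k_dj}\,y_{j,t-d}\Big).$$

By (18), the coefficient of $\xi_j$ for $j\in\mathcal L_d$ is

$$\varepsilon(\theta_j-\bar\theta_{d-1})+\varepsilon\sum_{d'=0}^{d-1}(\bar\theta_{d'}-\bar\theta_{d'-1})=\varepsilon\theta_j.$$

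Therefore

$$w_t=\Big(\sum_{j=1}^m\xi_j,\ \ \varepsilon\sum_{j=1}^m\theta_j\xi_j+\zeta\Big),\qquad a_{k\ell}=\varepsilon\theta_1.\tag{19}$$

The noise $\zeta$ is independent of $\xi_1,\dots,\xi_m$, does not depend on $\theta$, and has a Gaussian component of some variance $\sigma_0^2>0$ determined by $\pi$. Each node's input enters $w_t$ at a single lag, so the $w_t$ are i.i.d.

With the list $\theta$ there is no edge from $\ell$ to $k$. With $\theta'$ there is an edge of weight $\varepsilon$.

*Step 3: Hellinger distance.* The law of (19) is unchanged if $\theta$ is permuted by an independent uniform permutation $\Pi$. Condition on $\xi=(\xi_1,\dots,\xi_m)$ and define

$$X_\theta=\frac{\varepsilon}{\sigma_0}\sum_j\theta_{\Pi(j)}\xi_j,\qquad f_\theta(y)=\mathbb E_\Pi\,\phi(y-X_\theta),$$

where $\phi$ is the standard Gaussian density.

The moment $\mathbb E_\Pi X_\theta^p$ is a symmetric polynomial in $\theta$ of degree at most $p$. By Step 1, the moments of $X_\theta$ and $X_{\theta'}$ agree for $p<m$. Both variables are bounded in modulus by $\Lambda=C\varepsilon\sum_j|\xi_j|$.

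If $\Lambda\le1$, Taylor's formula for $\phi$ and a direct lower bound give

$$|f_\theta(y)-f_{\theta'}(y)|\le C\Lambda^m(1+|y|)^me^{|y|}\phi(y),\qquad f_\theta(y)\ge e^{-|y|-1/2}\phi(y).$$

Hence

$$\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\le\int\frac{(f_\theta-f_{\theta'})^2}{f_\theta}\le C\Lambda^{2m}.$$

If $\Lambda>1$, the leftmost integral is at most $2\le2\Lambda^{2m}$.

The pair $w_t$ is obtained from $\xi$ and a draw from $f_\theta$ by a randomized map that does not depend on $\theta$. Averaging over $\xi$ and applying the data processing inequality, the squared Hellinger distance between the two laws of $w_t$ is at most $C\varepsilon^{2m}$. Their Hellinger affinity is thus at least $1-C\varepsilon^{2m}$.

*Step 4: Many pairs.* The observations at $k$ and $\ell$ are functions of the $T+1$ independent vectors $w_0,\dots,w_T$. Affinities multiply over independent samples. The error probability of any test between two equiprobable laws is at least one quarter of their squared affinity. For small $\varepsilon_0$, every test between the two networks therefore errs with probability at least

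$$p_e=\tfrac14\exp(-CT\varepsilon^{2m}).$$

Take $\lfloor S/2\rfloor\ge S/3$ disjoint copies of the construction and probe $k,\ell$ in each. Add an isolated probed node if $S$ is odd. In each copy, choose $\theta$ or $\theta'$ by an independent fair coin. The posterior factorizes over the copies, so any estimator recovers $\mathcal G_{\mathcal P}$ with average probability at most $\exp(-Sp_e/3)$.

For this to be at least $1-\delta$, we need $Sp_e/3\le2\delta$. Equivalently,

$$CT\varepsilon^{2m}\ge\log\frac{S}{24\delta}.$$

Since $S/\delta\ge40$, the right-hand side is at least $c\log(S/\delta)$. This proves the bound. When $m=1$, we have $D=0$, and the construction has no latent nodes. ∎
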